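# A Square-Root Threshold for Pointwise Consistency of Median-Split Regression Trees

Claude

*Autonomous unpublished manuscript*

Consistency theorems for regression trees built from survey data require each box to hold more than $\sqrt n$ of the $n$ sample units. For independent data and averaged error, this requirement is known to be unnecessary. This article shows that it is sharp for estimation at a given covariate value. With two or more covariates, the median-split tree is consistent at almost every point, for all models with continuous marginals and square-integrable response, if and only if its box size $k(n)$ satisfies $\liminf k(n)/\sqrt n>0$. Sufficiency holds for unequal-probability designs under conditions on first- and second-order inclusion probabilities alone. Below the threshold, consistency can fail on nearly the whole population, even with a binary response and simple random sampling. The counterexample also applies to the full algorithm of Toth and Eltinge.

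KEY WORDS: Complex sample design; Differentiation of integrals; $k$-d tree; Nonparametric regression; Recursive partitioning.

## 1. INTRODUCTION

A regression tree fitted to survey data is usually read one box at a time, to find the mean response of units with given characteristics. It is therefore natural to ask that the estimator converge at a given covariate value, and not only on average over the population.

Toth and Eltinge (2011) gave consistency conditions for trees built from complex samples. One of these, inherited from Gordon and Olshen (1978, 1980), is that the number $k(n)$ of sample units per box grow faster than $\sqrt n$. Their conclusion is written for a given $\mathbf x$, whereas the theorem on which it rests averages the error over $\mathbf x$. For averaged error and independent data, shrinking boxes with slightly more than $\log n$ observations suffice (Breiman et al. 1984, chap. 12; Nobel 1996; for median splits, Devroye, Györfi, and Lugosi 1996, chap. 20). The square root thus looks like an artifact of the proof.

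Less is known at individual points. Nearest neighbor estimators converge at almost every point, for every covariate distribution, once $k\to\infty$ and $k/n\to0$ (Devroye 1981). Pointwise results for trees assume a regular covariate distribution or regression function (Bettinger, Portier, and Saumard 2026; Bladt and Lemvig 2026). Later survey work treats model-assisted totals (McConville and Toth 2019) and forests under regularity conditions (Zou, Matabuena, and Kosorok 2025). The closest work to ours is by Olshen (2007). Answering questions of Gordon and Olshen (1984), he showed that shrinking, well-filled boxes do not ensure almost sure convergence for integrable regression functions. His partitions are constructed for that purpose, which leaves open how a specified algorithm behaves.

This article determines which box sizes make the median-split tree pointwise consistent without any regularity of the regression function. This tree is what the Toth–Eltinge algorithm builds when no split achieves its required reduction in error. The threshold is exactly of order $\sqrt n$.

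The reason is that each sample box differs from its model counterpart by a mass of order at most $n^{-1/2}$, at every depth. Boxes larger than this stay close to one fixed nested system of partitions. For smaller boxes, a suitable population can turn the size of the sampling error into a choice of box shape, so that different sample sizes produce incompatible partitions.

Section 2 defines the trees. Section 3 proves consistency at and above the threshold, and Section 4 gives the counterexample below it. Section 5 discusses remaining questions. The lemmas are proved in Appendixes A and B.

## 2. RECURSIVE PARTITIONING

For each $n$, a population $(Y_i,\mathbf X_i,\mathbf Z_i)$, $i=1,\dots,N$, with $N=N(n)\ge n$, is generated iid from a fixed model $\xi$. A sample $S$ of $n$ distinct units is drawn by a design that may depend on the population. Its inclusion probabilities are $\pi_i$ and $\pi_{ii'}$. Probabilities and expectations refer to model and design jointly. Let $\mu$ be the law of $\mathbf X\in\mathbb R^d$, let $h(\mathbf x)=E[Y\mid\mathbf X=\mathbf x]$, and put

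$$\tilde P(f)=N^{-1}\sum_{i\in S}\pi_i^{-1}f(Y_i,\mathbf X_i).$$

We write $\tilde P(B)$ when $f$ is the indicator of $\mathbf X\in B$.

Throughout, $k=k(n)$ is a nondecreasing sequence of positive integers with $k\to\infty$ and $k/n\to0$. For a fixed $p>0$, the algorithm of Toth and Eltinge treats each box as follows.

Step 1. A box with at most $2k$ sample units is final.

Step 2. Otherwise, if a split on one coordinate lowers the estimated mean squared error in the box by at least $p\%$, the best such split is made.

Step 3. Otherwise, the box is split at the median of the coordinate that has gone longest without a split.

The *median tree* omits Step 2. A box $B$ at depth $j$ is cut in coordinate $l=1+(j\bmod d)$, at the smallest $t$ with $\tilde P(B\cap\{x_l\le t\})\ge\tilde P(B)/2$. Its *lower* child is $B\cap\{x_l\le t\}$ and its *upper* child is the remainder. In proofs, we continue these cuts formally below the final boxes.

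If $B_n(\mathbf x)$ is the final box containing $\mathbf x$, the estimator is

$$\tilde h_n(\mathbf x)=\tilde P(Y1_{B_n(\mathbf x)})/\tilde P(B_n(\mathbf x)).\tag{1}$$

It is *pointwise consistent* if $\tilde h_n(\mathbf x)\to h(\mathbf x)$ in probability for $\mu$-almost every $\mathbf x$.

We assume that the marginals of $\mu$ are continuous. Since the tree depends only on ranks, we may take them to be uniform on $(0,1]$.

The *model tree* makes the same cuts with $\mu$ in place of $\tilde P$ and never stops. Its boxes at depth $j$ have mass $2^{-j}$. For a model box $A$, let $A'$ be the sample box reached by the same sequence of lower and upper turns.

The Gordon–Olshen $l$-norm of the depth-$j$ model partition is the sum over its boxes of mass times width in coordinate $l$. It is halved by every level of cuts in that coordinate and unchanged by the other levels. Thus it tends to zero, and Lipschitz functions are approximated in $L^2(\mu)$ by their box averages. Consequently the *step functions*, those constant on the model boxes of some depth, are dense in $L^2(\mu)$.

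## 3. COMPLEX SAMPLE DATA

### 3.1 Conditions

The following are assumed, with a nonrandom constant $K\ge 1$.

Condition 1. The marginals of $\mu$ are continuous and $EY^2<\infty$.

Condition 2. $K^{-1}\le N\pi_i/n\le K$ for all $i$.

Condition 3. $|\pi_{ii'}/(\pi_i\pi_{i'})-1|\le K/n$ for all $i\ne i'$.

These correspond to Conditions 1–3 of Toth and Eltinge. We have added the upper bound in Condition 2, which serves only to convert the counts in Step 1 into weights. Their Condition 4, on inclusion probabilities given the partition, is not needed. Neither is their Condition 5 on the sampling fraction.

For fixed $f$, the design variance of $\tilde P(f)$ is at most $(2K/n)N^{-1}\sum_{i\le N}f(Y_i,\mathbf X_i)^2$. Adding the model variance gives

$$E\tilde P(f)=Ef,\qquad \operatorname{var}\tilde P(f)\le(2K+1)Ef^2/n.\tag{2}$$

Below, $K'$ denotes a constant depending only on $K$ and $d$.

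### 3.2 Preliminary Results on Widened Boxes

The first lemma shows that a cut does not enlarge the error inherited from earlier cuts. Let $\Lambda(A)=\sum_B|\tilde P(B)-\tilde P(B')|$, summed over the model boxes $B$ on the path from the root to $A$, including $A$.

*Lemma 1.* Let $\tilde P$ be any measure on finitely many points without ties, with atoms at most $w$. For a model box $A$ at depth $j$,

$$|\tilde P(A')-2^{-j}\tilde P(1)|\le2w,\tag{3}$$

$$\Delta(A):=\max\{\tilde P(A\setminus A'),\tilde P(A'\setminus A)\}\le\Lambda(A).\tag{4}$$

Under Conditions 1–3, $E\Lambda(A)\le K'n^{-1/2}$ whenever $2^j\le n$.

Next we allow each cut some room to move. Put $\epsilon_j=2^{-j}/8$. Let $C$ be a model box of depth less than $j$, cut in coordinate $l$ at $t_C$. Choose $t^-_{C,j}<t_C<t^+_{C,j}$ so that the two *half-slabs*

$$C\cap\{t^-_{C,j}<x_l\le t_C\},\qquad C\cap\{t_C<x_l\le t^+_{C,j}\}$$

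each have mass $\epsilon_j$. For $A$ at depth $j$, the *widened box* $A^+$ is defined by one constraint for each proper ancestor $C$. The constraint is $x_l\le t^+_{C,j}$ if the path to $A$ takes the lower child of $C$, and $x_l>t^-_{C,j}$ if it takes the upper child. Overlapping cuts of a similar kind occur in spill trees (see Dasgupta and Sinha 2013).

Write $\mathcal A_j(\mathbf x)$ for the set of depth-$j$ model boxes $A$ with $\mathbf x\in A^+$.

*Lemma 2.* The set $\mathcal A_j(\mathbf x)$ has at most $2^d$ members, and each satisfies $\mu(A^+)\le(1+d/2)2^{-j}$. Assume Conditions 1–3 and $2^j\le n$. Then, with probability at least $1-K'2^jn^{-1/2}$, the depth-$j$ sample box containing $\mathbf x$ is a subset of $A^+$ for some $A\in\mathcal A_j(\mathbf x)$.

*Lemma 3.* For $f\in L^2(\mu)$ and $\mu$-almost every $\mathbf x$,

$$\lim_{j\to\infty}\ \max_{A\in\mathcal A_j(\mathbf x)}2^j\int_{A^+}|f-f(\mathbf x)|\,d\mu=0.$$

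Lemmas 1–3 are proved in Appendix A.

### 3.3 The Mean Estimator

*Proposition 1.* Assume Conditions 1–3.

(a) If $\liminf k(n)/\sqrt n>0$, the median tree is pointwise consistent.

(b) Suppose that sampling is simple random, $Y$ is bounded, and $\liminf k(n)/\sqrt{n\log n}>0$. Then $\tilde h_n(\mathbf x)\to h(\mathbf x)$ almost surely for $\mu$-almost every $\mathbf x$, whatever the dependence between samples of different sizes.

*Proof.* Put $e=Y-h(\mathbf X)$ and $g(\mathbf x)=E[|e|\mid\mathbf X=\mathbf x]$. Fix an $\mathbf x$ at which Lemma 3 holds for both $h$ and $g$.

Every weight $(N\pi_i)^{-1}$ lies between $1/(Kn)$ and $K/n$. A final box has at most $2k$ units and its parent has more than $2k$. Hence, for large $n$,

$$k/(2Kn)\le\tilde P(B_n(\mathbf x))\le2Kk/n.$$

Fix $M\ge4K^2$ and define $j$ by $Mk/n\le2^{-j}<2Mk/n$, so that $j\to\infty$. By (3) and $\tilde P(1)\ge1/K$, all sample boxes of depth at most $j$ have weight above $2Kk/n$. Thus $B_n(\mathbf x)$ lies in the depth-$j$ sample box containing $\mathbf x$.

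If $k\ge c_0\sqrt n$, then $2^j\le\sqrt n/(Mc_0)$. By Lemma 2, outside an event of probability $K'/(Mc_0)$, some $A\in\mathcal A_j(\mathbf x)$ satisfies

$$|\tilde h_n(\mathbf x)-h(\mathbf x)|\le4KM\Big\{2^j\tilde P(|h-h(\mathbf x)|1_{A^+})+2^j\sup_{R\subset A^+}|\tilde P(e1_R)|\Big\},\tag{5}$$

where $R$ ranges over boxes. There are at most $2^d$ candidates $A$, and they are nonrandom. For each of them, the first term in braces has expectation tending to zero by Lemma 3.

For the second term, Lemmas 2 and 3 give $\int_{A^+}g\,d\mu\le K_{\mathbf x}2^{-j}$ for a finite constant $K_{\mathbf x}$. In each coordinate, divide $A^+$ into $q$ strips $H$ carrying equal shares of this integral. The strips form a grid of $q^d$ cells $G$. Outside at most $2d$ strips, a box $R\subset A^+$ is a union of cells. Therefore

$$\sup_{R\subset A^+}|\tilde P(e1_R)|\le\sum_G|\tilde P(e1_G)|+2d\max_H\tilde P(|e|1_H).\tag{6}$$

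By (2), the expectation of $2^j$ times the right side is at most

$$K'(q^d+q)\,2^jn^{-1/2}\{E(e^21_{A^+})\}^{1/2}+2dK_{\mathbf x}/q.$$

The first summand tends to zero because $2^jn^{-1/2}$ is bounded and $\mu(A^+)\to0$. Since $q$ is arbitrary, the right side of (5) tends to zero in probability. Letting $M\to\infty$ proves (a).

In (b) the sample is iid. For fixed $\mathbf x$, $M$ and $q$, the argument above and the proof of Lemma 2 involve $O(\log n)$ nonrandom, uniformly bounded functions $f$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely all of them eventually satisfy

$$|\tilde P(f)-Ef|\le K''\{(Ef^2\log n/n)^{1/2}+\log n/n\},$$

where $K''$ does not depend on $M$ or $q$. Summing along paths gives $\Lambda(A)=O((\log n/n)^{1/2})$ for $A\in\mathcal A_j(\mathbf x)$, which is less than $\epsilon_j/4$ if $M$ is large. The relevant half-slabs have weight $\epsilon_j(1+o(1))$. So (A.2) in Appendix A holds, and with it (5), for all large $n$.

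Each weighted sum on the right of (6), and the first one in (5), differs from its mean by $o(2^{-j})$. Hence $\limsup|\tilde h_n(\mathbf x)-h(\mathbf x)|\le8dKMK_{\mathbf x}/q$ almost surely, for every $q$. ∎

## 4. A POPULATION ON WHICH SMALLER BOXES FAIL

In this section $d\ge2$ and sampling is simple random, so the sample is iid. The covariates have the form

$$\mathbf X=(U,T(U),\dots,T(U)),\qquad U\text{ uniform on }(0,1].$$

An *interval exchange* is a bijection of an interval that is a translation on each of finitely many subintervals. Lebesgue measure is written $|\cdot|$.

The next lemma perturbs $T$ so that a small set $E$ influences the estimates on a much larger set $V$.

*Lemma 4.* Suppose $\liminf k(n)/\sqrt n=0$. There are constants $c>0$ and $\varepsilon_L>0$, $L=1,2,\dots$, with the following property. Let $T$ be an interval exchange of $(0,1]$, let $W$ be a finite union of intervals with $|W|>0$, and let $L$, $\delta>0$ and $n_0$ be given. Then there are an interval exchange $T'$, finite unions of intervals $E,V\subset W$, and a finite set $\mathcal N$ of sample sizes above $n_0$ such that:

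(i) $\sup|T'-T|\le\delta$;

(ii) $|V|\ge cL|E|$ and $|V|\ge\varepsilon_L|W|$;

(iii) for each $u\in V$ there is an $n\in\mathcal N$ for which, under $T'$ and with probability at least $c$, at least one fifth of the sample units in the final box of the median tree at $(u,T'(u),\dots,T'(u))$ have $U\in E$.

The proof is in Appendix B.

*Proposition 2.* Suppose $d\ge2$ and $\liminf k(n)/\sqrt n=0$. For any $\varepsilon>0$ and $0<\eta\le1/2$, there is a model with uniform marginals, binary $Y$, and $h\in\{1/2,1/2+\eta\}$, for which the median tree satisfies

$$\limsup_{n\to\infty}P\{\tilde h_n(\mathbf x)\ge h(\mathbf x)+\eta/6\}\ge c/2$$

for all $\mathbf x$ in a set of $\mu$-measure at least $1-\varepsilon$.

*Proof.* Start from the identity map and proceed in stages $q=1,2,\dots$. In stage $q$, fix $L\ge2^q/(c\varepsilon)$ and put $W=(0,1]$. Apply Lemma 4, replace $T$ by $T'$ and $W$ by $W\setminus V$, and repeat until $|W|\le2^{-q}$. By (ii), this takes finitely many applications. The sets $V$ of one stage are disjoint, so its sets $E$ have total measure at most $\varepsilon2^{-q}$.

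Number all the applications consecutively, obtaining $T_m,E_m,V_m,\mathcal N_m$, with $\min\mathcal N_m\to\infty$. The set $E=\bigcup E_m$ has measure at most $\varepsilon$. By the Borel–Cantelli lemma, almost every $u$ belongs to infinitely many $V_m$.

Choose the tolerances $\delta$ so that $T_m$ converges uniformly to a map $T$ with

$$\sup|T-T_m|\le\delta_m^*:=c/\{16(\max\mathcal N_m)^2\}.$$

Then $T(U)$ is uniform. For $n\in\mathcal N_m$, two of the values $T_m(u),T_m(U_1),\dots,T_m(U_n)$ are within $2\delta_m^*$ of each other with probability at most $4n^2\delta_m^*\le c/4$. Otherwise, $T$ and $T_m$ order these values identically, and the final box at $u$ contains the same units under both maps. Thus (iii) holds under $T$ with probability at least $3c/4$.

Given $U$, let $Y$ be Bernoulli with mean $1/2+\eta1_E(U)$. The tree depends only on the covariates, and its final boxes have at least $k$ units. Given the covariates, $\tilde h_n(\mathbf x)$ therefore has variance at most $1/(4k)$. On the event in (iii), its conditional mean is at least $1/2+\eta/5$. Since $h=1/2$ for $u\notin E$, Chebyshev's inequality completes the proof. ∎

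### 4.1 The Full Algorithm

When the signal is weak relative to the noise, Step 2 is not used. Fix $0<\eta\le1/8$ with $32\eta^2<p/100$.

*Lemma 5.* Suppose that the marginals are continuous, $Y$ is binary, and $|h-1/2|\le\eta$. Under simple random sampling, for each $\mathbf x$, the full algorithm and the median tree have the same final box at $\mathbf x$ with probability tending to one.

The proof is in Appendix A. Simple random sampling satisfies Conditions 2 and 3, so Propositions 1 and 2 and Lemma 5 together give the threshold.

*Theorem 1.* For $d\ge2$ the following are equivalent.

(i) $\liminf k(n)/\sqrt n>0$.

(ii) The median tree is pointwise consistent for every model and design satisfying Conditions 1–3.

(iii) Under simple random sampling, estimator (1) with the full Toth–Eltinge algorithm is pointwise consistent for every model covered by Lemma 5.

Toth and Eltinge also trim large responses and set the estimate to zero in sparse boxes. Neither device repairs the counterexample, since $Y$ is binary and $h\ge1/2$.

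## 5. DISCUSSION

For $k(n)=\lceil n^\alpha\rceil$ with $0<\alpha<1$, the median tree is pointwise consistent over the whole class exactly when $\alpha\ge1/2$. The square root in the Gordon–Olshen rate conditions thus marks a real change in the behavior of the estimator, one that averaged error does not detect. Proposition 1(b) also supplies, for simple random samples, a result of the almost sure kind suggested by Toth and Eltinge.

Several questions remain. The covariate distribution in Proposition 2 is singular, and we do not know whether it can be given a density. For almost sure convergence, our necessary and sufficient conditions differ by a factor $\sqrt{\log n}$. Finally, Proposition 1 does not cover populations in which Step 2 is active. Error-minimizing cuts can fluctuate much more than medians, so those populations may require still larger boxes.

## APPENDIX A: PROOFS AND ADDITIONAL LEMMAS

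### Proof of Lemma 1

The weight of a sample child is within $w$ of half the weight of its parent. Induction gives (3).

Let $B=A\cap H$ and $B'=A'\cap H'$ be corresponding children. The half-spaces $H$ and $H'$ are nested. If $H\subset H'$, then $B\setminus B'\subset A\setminus A'$. If $H'\subset H$, then $B'\setminus B\subset A'\setminus A$. So one of the two differences has weight at most $\Delta(A)$. Their weights differ by $|\tilde P(B)-\tilde P(B')|$, and (4) follows by induction.

For $B$ at depth $r$, (2) and (3) with $w=K/n$ give

$$E|\tilde P(B)-\tilde P(B')|\le K'(2^{-r/2}n^{-1/2}+n^{-1}).$$

Summing over $r\le\log_2n$ proves the last assertion. ∎

### Geometry of the Widened Boxes

Put $I_{C,j}=(t^-_{C,j},t^+_{C,j}]$. Let $S_{C,j}$ be the union of the two half-slabs, so that $\mu(S_{C,j})=2^{-j}/4$. A proper ancestor of $A$ is a *face ancestor* if it is the last at which the path to $A$ makes a given turn, lower or upper, in a given coordinate. There are at most two for each coordinate.

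*Lemma A.1.*

(a) Let $D$ be a proper descendant of $C$, cut in the same coordinate. If $I_{C,j}$ meets $I_{D,j'}$, then $\mu(D\cap S_{C,j})\ge\mu(D)/4$. This cannot happen when $j=j'$.

(b) If $B$ is a child of $A$, then $B^+\subset A^+$.

(c) For $A$ at depth $j$, every point of $A^+\setminus A$ lies in $S_{C,j}$ for some face ancestor $C$.

*Proof.* (a) Suppose $D$ lies in the upper child of $C$; the other case is symmetric. If the intervals meet, then $D\cap\{x_l\le t^-_{D,j'}\}\subset S_{C,j}$. This set has mass $\mu(D)/2-\epsilon_{j'}\ge\mu(D)/4$. When $j=j'$, this exceeds $\mu(S_{C,j})$, which is impossible.

(b) The intervals $I_{C,j}$ shrink as $j$ increases.

(c) Let $C$ be the last ancestor of $A$ containing the point $\mathbf x$. Suppose the path takes its lower child; again the other case is symmetric. Then $t_C<x_l\le t^+_{C,j}$, so $\mathbf x\in S_{C,j}$. A later lower turn in coordinate $l$, at a box $D$, would have $t_D<t_C$. Part (a) would then give $t^+_{D,j}<t_C<x_l$, contradicting $\mathbf x\in A^+$. ∎

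### Proof of Lemma 2

Follow from the root all paths whose widened constraints, at level $j$, are satisfied by $\mathbf x$. Each such path can be continued to depth $j$, and it branches at $C$ only if $x_l\in I_{C,j}$. By Lemma A.1(a), a path branches at most once in each coordinate. Hence $\mathcal A_j(\mathbf x)$ has at most $2^d$ members. The bound on $\mu(A^+)$ follows from Lemma A.1(c).

Let $C$ be a proper ancestor of some $A\in\mathcal A_j(\mathbf x)$, let $B$ be its child on the path to $A$, and let $t'_C$ be the cut of $C'$. Suppose that

$$t^-_{C,j}\le t'_C\le t^+_{C,j}\tag{A.1}$$

fails. Then one half-slab of $C$ lies entirely between $t_C$ and $t'_C$. It is contained either in $B\setminus B'$ or in $(C\setminus C')\cup(B'\setminus B)$. By (4), its weight is at most $2\Lambda(A)$. Consequently (A.1) holds for all these ancestors provided that

$$\Lambda(A)<\epsilon_j/4\ \text{ for all }A\in\mathcal A_j(\mathbf x),\qquad\text{and all their ancestors' half-slabs have weight at least }\epsilon_j/2.\tag{A.2}$$

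By Lemma 1, (2), and the Markov and Chebyshev inequalities, (A.2) fails with probability at most

$$K'\{(\epsilon_j\sqrt n)^{-1}+j(\epsilon_jn)^{-1}\}=O(2^jn^{-1/2}).$$

When (A.1) holds for all these ancestors, induction on depth shows that the sample path of $\mathbf x$ obeys the widened constraints. It therefore ends at $A'$ for some $A\in\mathcal A_j(\mathbf x)$, and (A.1) gives $A'\subset A^+$. ∎

### Proof of Lemma 3

We derive a maximal inequality from a bound on overlaps, following the method of Córdoba and Fefferman (1975). Let $\mathcal B$ be a family of disjoint model boxes of total mass $m$. We claim that

$$\Big\|\sum_{A\in\mathcal B}1_{A^+}\Big\|_{L^2(\mu)}\le K'\sqrt m.\tag{A.3}$$

Let $\mathcal I_l$ be the set of pairs $(C,j)$ such that $C$ is cut in coordinate $l$ and is a face ancestor of a depth-$j$ member of $\mathcal B$. Choose one such member $A(C,j)$ for each pair. No box is chosen more than twice for a given $l$, and $\mu(S_{C,j})=\mu(A(C,j))/4$. Thus $\psi_l=\sum_{\mathcal I_l}1_{S_{C,j}}$ has integral at most $m/2$. By Lemma A.1(c) and the first assertion of Lemma 2,

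$$\sum_{A\in\mathcal B}1_{A^+}\le1_{\cup\mathcal B}+2^d\sum_l\psi_l.$$

Two slabs can meet only if their boxes are nested. Fix $(C,j)\in\mathcal I_l$. The slabs $S_{C,j'}$ with $j'\ge j$ have total mass at most $2\mu(S_{C,j})$.

Now consider the pairs $(D,j')\in\mathcal I_l$ for which $D$ is a proper descendant of $C$ and $S_{D,j'}$ meets $S_{C,j}$. Apply Lemma A.1(a) to the maximal such $D$, which are disjoint. It shows that the union of all such $D$ has mass at most $4\mu(S_{C,j})$. This union contains the boxes $A(D,j')$, which are disjoint apart from being listed at most twice. So the slabs $S_{D,j'}$ also have total mass at most $2\mu(S_{C,j})$.

It follows that $\int\psi_l^2\,d\mu\le8\int\psi_l\,d\mu\le4m$, proving (A.3).

Define

$$f^*(\mathbf x)=\sup_j\max_{A\in\mathcal A_j(\mathbf x)}2^j\int_{A^+}|f|\,d\mu.$$

Take $\mathcal B$ to be the maximal boxes with $\int_{A^+}|f|\,d\mu>\lambda\mu(A)$. By (A.3) and the Cauchy–Schwarz inequality, $\lambda m\le K'\|f\|_2\sqrt m$. By Lemma A.1(b), the widened members of $\mathcal B$ cover $\{f^*>\lambda\}$. Hence

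$$\mu\{f^*>\lambda\}\le K'\|f\|_2^2/\lambda^2.\tag{A.4}$$

Let $f_0$ be a step function of depth $j_0$, and let $A$ have depth $j>j_0$. By Lemma A.1(c), $f_0$ is constant on $A^+$ unless $A$ has a face ancestor of depth less than $j_0$. In that case its path omits some type of turn from depth $j_0$ onward. The proportion of such boxes is at most $2d\,2^{-\lfloor(j-j_0)/d\rfloor}$, which is summable in $j$. The Borel–Cantelli lemma therefore gives the result for $f_0$.

For general $f$, the upper limit in the lemma is almost everywhere at most $(f-f_0)^*+(1+d/2)|f-f_0|$. Density of the step functions and (A.4) finish the proof. ∎

### Proof of Lemma 5

Condition on the covariates, which determine the path of $\mathbf x$ in the median tree. Consider a box on this path with $m>2k$ units. The box and its possible children form at most $2dm$ sets of units. For such a set, of size $m_b$ and mean response $\bar Y_b$, Hoeffding's inequality gives

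$$m_b(\bar Y_b-E\bar Y_b)^2\le m\eta^2$$

except with probability $2e^{-2m\eta^2}$.

When all these inequalities hold, any split lowers the sum of squares by at most $\sum_bm_b(\bar Y_b-1/2)^2\le6m\eta^2$, where the sum is over the two children. The sum of squares in the box is at least $m(1/4-4\eta^2)$. The ratio is at most $32\eta^2<p/100$, so Step 2 does not apply. The sizes $m$ along the path are distinct, so the total exceptional probability is at most $\sum_{m>2k}4dm\,e^{-2m\eta^2}\to0$. ∎

## APPENDIX B: CONSTRUCTION FOR LEMMA 4

We work in the plane of $(u,z)=(u,T(u))$. Cuts occur in *rounds*, each consisting of one vertical cut followed by $d-1$ horizontal cuts. Put $\beta=2^{d-1}$. A sample box at depth $j$ holds $n2^{-j}$ points, with error less than one. Two observations will be used.

*Grouping.* Suppose the points of a box are divided into groups that occupy disjoint ranges in each coordinate. Then the number of points from each group in each descendant depends only on the group sizes and on the order of the groups in each coordinate. This follows by induction, since a lower child takes the first half of the points in one of those orders.

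*Perturbation.* Let $\rho$ be a finite measure with continuous marginals. Let $\rho'$ be a measure on finitely many points without ties that differs from $\rho$ by at most $\zeta$ on every box. Its atoms are then at most $\zeta$. Inequalities (3) and (4) apply to the trees of $\rho$ and $\rho'$, and each term of $\Lambda$ is at most $4\zeta$. For corresponding boxes $B,B'$ at depth $j$ and any box $R$, we obtain

$$|\rho'(B'\cap R)-\rho(B\cap R)|\le(4j+1)\zeta.\tag{B.1}$$

### B.1 The Core

The core is a measure in which a single set can be paired with $L$ disjoint sets, by revealing more and more of the measure to the tree. It adapts the idea of the Bohr–Saks examples in differentiation theory (see de Guzmán 1975).

*Lemma B.1.* There are multiples $r_1<\dots<r_L$ of $d$, with gaps at least 7, and a measure $\rho$ on $(0,M_L]\times(0,1]$ with the properties below. Here $M_0=1$ and $M_s=2^{r_s+2}$.

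The first marginal of $\rho$ is Lebesgue measure, and the second has a positive density. For each $s$, the restriction of $\rho$ to $\{u\le M_s\}$ has a median tree with a collection of *selected* boxes at depth $dr_s$ such that:

(a) each selected box, and its parent, has one quarter of its mass in $\{u\le1\}$;

(b) the selected boxes together contain mass at least $3/2$ of $\{M_{s-1}<u\le M_{s-1}+3\}$.

*Proof.* Begin with density 1 on the unit square. Suppose the density $f$ has been defined for $u\le M_{s-1}$, and is constant in $z$ on dyadic *rows* of height $2^{-\tau}$. Call a row *clean* if $f$ vanishes on it for $u>1$. We maintain that the rows which are not clean have total height at most $\sum_{s'<s}2^{-s'-1}<1/2$.

Let $g(z)=\int f(u,z)\,du$ and $G=\max g+4$. Then $G\ge M_{s-1}+4$. Choose an admissible $r_s$ so large that $M_s\ge2^\tau G$. Extend $f$ provisionally by

$$f(u,z)=\frac{G-g(z)}{G-M_{s-1}}\quad(M_{s-1}<u\le G),\qquad f(u,z)=1\quad(G<u\le M_s).$$

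The first marginal is still Lebesgue measure. The function $\Phi(u,z)=\int_0^uf(u',z)\,du'$ equals $u$ for $u\ge G$.

Follow the boxes that take the lower child at every vertical cut. In round $t$, cut vertically where $\Phi=M_s2^{-t}$, and then horizontally at dyadic midpoints. While $M_s2^{-t}\ge G$, these cuts halve the mass because $\Phi(u,z)=u$. Afterward $t>\tau$, so each box lies within one row. There $\Phi$ does not depend on $z$, and the cuts again halve the mass.

In round $r_s$ the vertical cut is at $\Phi=4<G$. Select the resulting depth-$dr_s$ boxes that lie in clean rows. In a clean row, the new density is at least 1 on $(M_{s-1},G]$. So one quarter of each selected box lies in $\{u\le1\}$, and the rest lies in $\{M_{s-1}<u\le M_{s-1}+3\}$. The same holds for its parent, since the last cut is horizontal. This gives (a) and (b).

Finally, for $M_{s-1}<u\le M_s$, compress the mass in each dyadic $z$-interval of length $\beta^{-r_s}$ into the lowest fraction $2^{-s-1}$ of that interval. This changes neither the first marginal nor any mass used above. It spoils clean rows of total height at most $2^{-s-1}$, completing the induction. ∎

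Transform the second coordinate monotonically so that both marginals are Lebesgue measure on $(0,M_L]$. For any $\zeta>0$, there is an interval exchange $\varphi$ of $(0,M_L]$ whose graph measure is within $\zeta$ of $\rho$ on every box. To obtain it, take a fine grid and replace the mass of each square by a diagonal segment, choosing segments with disjoint projections (Mikusiński, Sherwood, and Taylor 1992). We fix $\zeta$ sufficiently small in terms of $L$ and $d$, and then fix $\varphi$.

Call $(0,M_1],(M_1,M_2],\dots,(M_{L-1},M_L]$ the *columns* of the core.

### B.2 Sample Sizes and Scales

Let $j(n)$ be the least $j\ge0$ with $n2^{-j}\le2k(n)$. Then $j(n)\to\infty$ and $j(n+1)\le j(n)+1$. For large $n$, we have $k(n)<n2^{-j(n)}\le2k(n)$, so every final box has depth $j(n)-1$ or $j(n)$.

Let $n_*\to\infty$ through record minima of $k(n)/\sqrt n$, and write $k_*=k(n_*)$. Thus $k_*^2/n_*\to0$. Let $J_0$ be the largest multiple of $d$ with $J_0+(d-1)r_L\le j(n_*)$. Put $j_s=J_0+(d-1)r_s$, and let $n_s$ be the first sample size with $j(n_s)=j_s$.

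Monotonicity of $k$ gives $n_{s+1}\ge64n_s$. The record property gives

$$2^{j_1}<\frac{n_1}{k(n_1)}\le\sqrt{\frac{n_1}{n_*}}\;\frac{n_*}{k_*}\le\sqrt{\frac{n_1}{n_*}}\;2^{j(n_*)+1}.$$

Hence $n_s\asymp n_*$ for all $s$. Constants in $\asymp$ depend only on $L$ and $d$.

Put $v=2^{-J_0-2}$ and $J_s=J_0-r_s$. Then $M_sv=2^{-J_s}$ and $J_s+dr_s=j_s$. Choose the largest multiples $J$ and $J'$ of $d$ such that, with

$$a=2^{-J},\qquad b=2^{-J'},\qquad\sigma_s=\sqrt{a/n_s},$$

we have $\sigma_L\ge M_Lv$ and $b\ge64\sigma_1$. Then $\sigma_s\ge8\sigma_{s+1}$, and

$$v\asymp\sigma_s\asymp b\asymp k_*/n_*,\qquad a\asymp k_*^2/n_*\to0,\qquad J'-J=O(\log k_*).\tag{B.2}$$

The relation $a\to0$ is where the hypothesis on $k$ enters.

### B.3 The Rearrangement

Divide $(0,1]$ into finitely many *pieces*: intervals on which $T$ is a translation, each inside or outside $W$. Tile the line by *periods* of length $3a/8$, with a uniformly random offset $\omega$. The first $5a/16$ of a period is its *front*, and the last $a/16$ is its *back*. A period contained in a piece of $W$ is an *outer block*.

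In the front of each outer block, place $a/(16b)$ *inner blocks* of length $3b/8$. Their right ends are at distances $t$ from the right end of that front, where $t$ runs through the odd multiples of $b/2$ in $(a/16,a/8)$. Each inner block has its own front, of length $5b/16$, and back, of length $b/16$.

In the back of each inner block, place the $L$ columns, scaled by $v$. Column $s$ is put between distances $3\sigma_s$ and $4\sigma_s$ from the right end. The rest of this back is *filler*.

Outside the outer blocks, put $T'=T$. On an outer block, $T'$ takes the same values as $T$, in the following vertical order.

- The back of the outer block lies below its front.
- On the back, and on the front apart from rearrangement within inner blocks, $T'$ is increasing.
- Within an inner block, the filler is lowest, then comes the front, and the columns are highest. The filler and the front are each increasing, and the columns are jointly ordered by $\varphi$.

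This determines an interval exchange with $\sup|T'-T|\le a$.

Let $E$ be the union of the copies of $(0,1]$ in the cores, and let $F_s$ be the union of the copies of $(M_{s-1},M_{s-1}+3]$. The sets $F_s$ are disjoint. With $\theta=v/(6b)\asymp1$,

$$|E|\le\theta|W|,\qquad|F_s|\le3\theta|W|.\tag{B.3}$$

### B.4 Following the Tree

Fix $s$, and put $n=n_s$ and $m=na$. Then $\sqrt m=n\sigma_s\asymp k_*$.

*Step 1: An outer block removes the effect of earlier cuts.* First grow the tree for the unmodified points $(U_i,T(U_i))$. A vertical line separates the points of at most $2^{J-J/d}$ boxes at depth $J$. So the expected number of depth-$J$ boxes whose points all lie in one piece of $W$ is at least $(|W|-o(1))/a$.

Each such box holds a run of $m+O(1)$ consecutive order statistics of $U$. Call the last point of its lower child a *median point*. The median points do not depend on $\omega$, so each lies in the back of a period with probability $1/6$.

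Call an outer block *typical* if the counts in its front and back are within $100\sqrt m$ of $5m/16$ and $m/16$, respectively. This fails with probability at most $10^{-4}$. A period with $\nu$ points contains at most $1+2\nu/m$ median points, and this bound has second moment at most 4 for large $m$. By the Cauchy–Schwarz inequality, an outer block contributes at most $0.02$ to the expected number of median points in atypical blocks. There are at most $8|W|/(3a)$ outer blocks. Periods that cross the end of a piece contribute $O(1)$.

Call a typical outer block *anchored* if its back contains a median point. Since $1/6-0.16/3>1/10$, for large $n_*$,

$$E(\text{number of anchored blocks})\ge|W|/(10a).\tag{B.4}$$

An anchored block has fewer than $m/2-2$ points. It therefore lies wholly within the corresponding run and contains just one median point.

Now pass to $T'$. Apply the grouping observation, taking as groups the outer blocks and the individual points outside them. For an anchored block, some box at depth $J+1$ consists of the whole front, part of the back, and points lying below the block. Its cut is horizontal. Its upper child consists of the highest $m/4+O(1)$ points of the front.

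By grouping again, whether a block is anchored is determined by $\omega$ and the counts in the fronts, the backs, and the remaining intervals of the pieces. Condition on these. The points in the front of an anchored block are then iid uniform.

*Step 2: The size of the sampling error selects the columns.* Fix an inner block, at distance $t$, in an anchored block. Let $\nu_t$ be the number of points of the outer front to its right. Conditionally, $\nu_t$ is binomial with success probability in $[1/5,2/5]$. Its mean is within $40\sqrt m$ of $nt$, and its variance lies between absolute positive multiples of $m$. By the normal approximation, the event

$$1.1\,n\sigma_s\le nt-\nu_t\le1.9\,n\sigma_s\tag{B.5}$$

has probability at least $2c_1$ for large $n_*$, with $c_1>0$ absolute.

The inner block has an expected count of order $k_*$. With probability tending to one, therefore,

$$\text{every subinterval }I\text{ of the inner block contains }n|I|+O(k_*^{3/4})\text{ points}.\tag{B.6}$$

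Both events hold with probability at least $c_1$, uniformly over blocks and conditioning values. Assume that they do.

If $T'$ were increasing on the outer front, the descendants of the depth-$(J+2)$ box from Step 1 would be runs. One run at depth $J'$ would have $nt+O(J'-J)$ points of the front to the right of its cut, and would extend $nb/2+O(1)$ points on either side. By (B.2), (B.5), (B.6) and $\sigma_s\le b/64$, this run would contain all points of our inner block. Its cut would fall at a distance between $\sigma_s$ and $2\sigma_s$ from the right end of the block.

By grouping, with the inner blocks and the other individual points as groups, the actual tree divides this inner block in the same way. Its lower child at depth $J'+1$ thus contains columns $1,\dots,s$ and no other column.

The next cut is horizontal and keeps the highest $nb/4+O(1)$ points in its upper child. Since $M_Lv\le b/64$, these are the points of columns $1,\dots,s$ together with the last points of the inner front. The latter precede the columns in both coordinates.

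Continue to take upper children until depth $J_s$. The resulting box has $nM_sv+O(1)$ points. By (B.6), its set of points differs from that of columns $1,\dots,s$ by $o(k_*)$ points.

*Step 3: The core produces the error.* Give each point of this box weight $1/(nv)$, and use the coordinates of the core. By (B.6), the resulting measure is within $\zeta+o(1)$, on every box, of $\rho$ restricted to $\{u\le M_s\}$. A new round begins here, because $d$ divides $J_s$.

Apply (B.1) for $dr_s$ further levels, down to depth $j_s$. The number and masses of the selected boxes depend only on $L$ and $d$. If $\zeta$ was chosen small enough, the sample counterparts of the selected boxes have two properties for large $n_*$.

- Each of them, and its parent, has at least one fifth of its points in $E$.
- Together they contain at least $1.25\,nv$ points from this copy of $F_s$.

Each box meets the graph of $T'$ over this copy in a bounded number of segments. By (B.6), the boxes together cover a subset of this copy of $F_s$ of length at least $v$. For $u$ in that subset, the final box is one of these boxes or its parent.

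### B.5 Completion of the Proof

Let $p_s(u)$ be the probability, for given $\omega$ and sample size $n_s$, that the final box at $u$ has at least one fifth of its points in $E$. Put $c=c_1/160$. By (B.4) and Steps 2 and 3,

$$E_\omega\int_{F_s}p_s(u)\,du\ge\frac{|W|}{10a}\cdot\frac a{16b}\cdot c_1v=6c\theta|W|.$$

With (B.3), this gives $E_\omega|\{u\in F_s:p_s(u)>c\}|\ge3c\theta|W|$. Summing over the disjoint sets $F_s$, we find an offset $\omega$ for which

$$|\{u\in W:\max_sp_s(u)>c\}|\ge3cL\theta|W|.$$

Each $p_s$ is continuous on every interval where $T'$ is a translation. Indeed, two points $u,u'$ of such an interval share a final box unless a sample point separates them in one coordinate, which has probability at most $2n_s|u-u'|$. The displayed set therefore contains a finite union of intervals $V$ with $|V|\ge cL\theta|W|$.

Take $\mathcal N=\{n_1,\dots,n_L\}$. Part (iii) of Lemma 4 holds by the choice of $V$. Part (ii) follows from (B.3), since $\theta$ is bounded below in terms of $L$ and $d$. For large $n_*$ we have $a\le\delta$ and $n_1>n_0$, which gives the remaining requirements. ∎
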